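\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\tr{{\rm t}}
\def\E{{\rm E}}
\def\d{{\rm d}}
\def\bias{{\rm bias}}
\def\var{{\rm var}}
\def\vol{{\rm vol}}
\def\risk{{\rm risk}}
\def\fic{{\rm FIC}}
\def\midd{\,|\,}
\def\hatt{\widehat}
\def\eps{\varepsilon}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cR{{\cal R}}
\def\cX{{\cal X}}
\def\blackbox{\hfill\rule{.1in}{.1in}\par\medskip}
\newenvironment{result}[1]{\par\medskip{\sc #1.}\itshape}{\par\medskip}
\def\pf{{\sc Proof.} }

\begin{document}

\title{Minimax Rates for an Individual's Survival Curve\\
in the Linear Hazard Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
How well can the survival curve of a given individual be estimated in
Aalen's linear hazard model? We assume independent individuals, $r$
time-fixed covariates, conditionally independent censoring, and
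regressor functions with values in a known convex cone that keeps the
hazards nonnegative. There are no smoothness, boundedness, moment or
rank conditions. For every sample size $n$, design and individual, the
minimax root mean squared error for a survival probability lies
between absolute constants times $R_n$ and $\sqrt r\,R_n$, for an
explicit quantity $R_n$. For the whole curve, $r$ is replaced by
$r+\log\log n$. Examples show that both terms are needed. The upper
bounds are attained by minimising a worst-case focussed information
criterion in each risk set, which also yields a finite-sample
confidence band. The rates are evaluated for uncensored data and fixed
$r$. For covariates with a density bounded above and below on a convex
body, the effective sample size is $n$ times the individual's
halfspace depth. For discrete covariates the rate may be any power
$n^{-\kappa}$ with $0<\kappa\le1/2$.

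\bigskip
\noindent{\bf Keywords and phrases:}
Aalen's linear model, confidence band, focussed information criterion,
halfspace depth, minimax risk, survival curve

\section{Introduction: How Much Can Be Learned About One Individual?}

Suppose $n$ independent individuals give data $(T_i,\delta_i,x_i)$.
Here $x_i\in\mathbb R^r$ is a covariate vector, $T_i$ is the smaller
of a life-length $T_i^0$ and a censoring time $C_i$, and $\delta_i$
records whether the death was seen. In the linear model of Aalen
(1980), individual $i$ has hazard rate $x_i^\tr\alpha(u)$. A person
with covariate vector $x$ thus has cumulative hazard and survival
curve
\[
H(t\midd x)=x^\tr A(t),\qquad S(t\midd x)=\exp\{-H(t\midd x)\},
\qquad\hbox{where } A(t)=\int_0^t\alpha(u)\,\d u .
\]
Hjort (2008) asked which covariates to keep when these are to be
estimated for one specified $x$. His focussed information criterion
(FIC) ranks submodels by estimated squared bias plus variance. Like
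the large-sample theory in Huffer and McKeague (1991) and Andersen,
Borgan, Gill and Keiding (1993), it works on a time window where the
limiting second moment matrix of the risk set is invertible.

Behind the comparison of submodels lies the question of what precision
any method can reach for this individual. Over the whole time axis the
classical theory does not answer it, because mortality changes the
design. Those whose covariates are needed to learn about $x$ may all
have died while $S(t\midd x)$ is still appreciable. We shall see that
the usual product-limit estimator can then diverge, and that the
root-$n$ rate can be out of reach for all estimators.

We answer the question up to a factor depending on $r$ alone. The
assumptions are that covariates are fixed in time, that censoring is
conditionally independent, and that $\alpha(u)$ lies in a known convex
cone on which hazards are nonnegative. Formula (\ref{eq:R}) below
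defines a number $R_n(t)$ from the design, the cone and $x$, and the
main theorem says that
\[
\frac{R_n(t)}{120}\le
\inf_{\hatt S}\,\sup_\alpha\,
\bigl[\E\{\hatt S(t)-S(t\midd x)\}^2\bigr]^{1/2}
\le K\sqrt r\,R_n(t),
\]
with $K$ an absolute constant. The factor $\sqrt r$ cannot be reduced.
For the maximal error over $[0,t]$ it becomes
$(r+\log\log 3n)^{1/2}$, and the iterated logarithm is needed too.

Section~\ref{s:est} sets out the framework and the estimator, which
minimises a worst-case FIC afresh in each risk set. Its error is
bounded in Section~\ref{s:bias}, and the main theorem is proved in
Section~\ref{s:minimax}. Section~\ref{s:band} gives a confidence band
valid at all times and sample sizes. In Section~\ref{s:explicit} the
rates are evaluated for uncensored data, with discrete and with
continuous covariates. Section~\ref{s:remarks} lists some concluding
remarks.

Without covariates, the Kaplan--Meier estimator has been studied on
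the whole line by Gill (1983) and in finite samples by Bitouz\'e,
Laurent and Massart (1999). For additive hazards, Ga\"\i ffas and
Guilloux (2012) and Lin and Lv (2013) give finite-sample bounds for
time-constant covariate effects on a bounded window, and Anevski and
Merai (2026) give an asymptotic minimax lower bound for a monotone
regressor function. We know of no earlier minimax result for
$S(t\midd x)$ over the whole nonparametric model.

The closest methods are those of Donoho and Liu (1991) and Juditsky
and Nemirovski (2009), who show that two-point lower bounds are nearly
attained for linear functionals in convex models, Poisson models
included. Armstrong, Koles\'ar and Kwon (2020) use weights that
balance worst-case bias against variance in linear regression. Our
Lemma~1 is this duality argument, applied to one risk set. The
additional difficulty here is that the risk set is random, with a law
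depending on the unknown $\alpha$. Lemma~2 shows that this costs at
most a factor of order $\sqrt r$, and Theorem~2 that the cost can be
real.

\section{Estimators and a Worst-Case FIC}
\label{s:est}

The triples $(x_i,T_i^0,C_i)$ are independent, with $x_i$ in a
covariate space $\cX\subset\mathbb R^r$ and with $T_i^0$ and $C_i$
independent given $x_i$. The laws of the pairs $(x_i,C_i)$ are called
the design. They are arbitrary, so both given and random covariates
are covered, and they need not be known.

Let $\cA$ be a known closed convex cone such that $y^\tr b\ge0$ for
all $b\in\cA$ and $y\in\cX\cup\{x\}$. The model consists of all
locally integrable $\alpha\colon[0,\infty)\to\cA$. We call it {\it
unrestricted} when $\cA$ is the largest such cone. Smaller cones
express sign constraints or bounds on hazard ratios. To avoid
trivialities, $x^\tr b>0$ for some $b\in\cA$. We often write $H(t)$
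and $S(t)$, omitting $x$. The letter $K$ denotes constants that may
change from line to line; they are absolute until
Section~\ref{s:explicit}.

The regression vectors giving our individual a hazard of at most one
form the convex set
\[
\cB=\{b\in\cA\colon x^\tr b\le1\}.
\]
For a finite measure $\mu$ on $\cX$ and $b,b'\in\cB$, put
$m(y)=y^\tr(b+b')$ and
\begin{equation}
\label{eq:rho}
\begin{split}
Q_\mu(b,b')&=\int\frac{\{y^\tr(b-b')\}^2}{m(y)\{1+m(y)\}}\,\mu(\d y),\\
\rho(\mu)&=\sup\{x^\tr(b-b')\colon b,b'\in\cB,\ Q_\mu(b,b')\le1\},
\end{split}
\end{equation}
with $0/0=0$. The integrand is at most one. If $A(t)=a$, the
covariates at risk at time $t$ have mean measure
\[
\mu_{a,t}(\d y)=\exp(-y^\tr a)\sum_{i=1}^n\Pr\{x_i\in\d y,\ C_i\ge t\}.
\]
The quantity that governs the minimax risk is
\begin{equation}
\label{eq:R}
R_n(t)=\sup_{a\in\cA}\ \exp(-x^\tr a)\,\rho(\mu_{a,t}).
\end{equation}
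The first factor is our individual's chance of being alive. The second
is the change in this person's hazard that the remaining cohort cannot
detect.

Clearly $\rho(\mu)$ decreases as $\mu$ increases. We need three
further properties. First, the pair $b,(1-s)b$ with $x^\tr b=1$ and
$0\le s\le1$ has $Q_\mu\le s^2\mu(\cX)$, so
\begin{equation}
\label{eq:mass}
\min\{1,\mu(\cX)^{-1/2}\}\le\rho(\mu)\le1 .
\end{equation}
In particular $R_n(t)\ge n^{-1/2}$. Second, moving $b$ and $b'$
towards their midpoint leaves $m$ unchanged, whence
\begin{equation}
\label{eq:scale}
x^\tr(b-b')\le\rho(\mu)\max\{1,Q_\mu(b,b')^{1/2}\}
\quad\hbox{for all }b,b'\in\cB .
\end{equation}
Third, suppose $x=\int y\,\phi(y)\,\mu(\d y)$, and that $y^\tr b\le L$
whenever $b\in\cB$ and $\phi(y)\ne0$. Then the Cauchy--Schwarz
inequality gives
\begin{equation}
\label{eq:cs}
\rho(\mu)^2\le2L(1+2L)\int\phi^2\,\d\mu .
\end{equation}

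We turn to estimators. Let $N_i$ count the observed death of
individual $i$, let $Y_i(u)=I\{T_i\ge u\}$, and let
$\cR(u)=\{i\colon Y_i(u)=1\}$ be the risk set. The full-model and
submodel estimators compared in Hjort (2008) all have the form
\begin{equation}
\label{eq:Hhat}
\hatt H(t)=\sum_{i=1}^n\int_0^t w_i(u)\,\d N_i(u),
\end{equation}
with weights vanishing outside $\cR(u)$. When $\alpha(u)=b$, bias and
variance accumulate at the rates
\[
\bias(w,b)=\sum_i w_ix_i^\tr b-x^\tr b
\qquad\hbox{and}\qquad
\var(w,b)=\sum_i w_i^2x_i^\tr b .
\]
Rather than estimating these, we take their largest values over $\cB$.
For a number $p\ge4$ define
\begin{equation}
\label{eq:fic}
\fic_p(w)=\sup_{b\in\cB}\bias(w,b)^2+p\,\sup_{b\in\cB}\var(w,b)
+p^2\max_iw_i^2 .
\end{equation}
This function is convex, lower semicontinuous and coercive, and equals
one at $w=0$. Let $w(u)$ be its minimiser of least Euclidean norm
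among vectors supported on $\cR(u)$, and let $\hatt\rho(u)^2$ be the
minimum. Both are predictable, and $\hatt\rho$ is a nondecreasing step
function. With these weights in (\ref{eq:Hhat}), our estimator is
\begin{equation}
\label{eq:Shat}
\hatt S_p(t)=\exp\{-\bar H(t)\},\qquad\hbox{where }
\bar H(t)=\max_{u\le t}\hatt H(u).
\end{equation}
It is a nonincreasing curve with values in $(0,1]$, defined at all
times. By homogeneity, every $b\in\cA$ satisfies
\begin{equation}
\label{eq:three}
|\bias(w(u),b)|\le\hatt\rho(u)\,x^\tr b,\quad
\var(w(u),b)\le\hatt\rho(u)^2x^\tr b/p,\quad
|w_i(u)|\le\hatt\rho(u)/p .
\end{equation}

\section{Bias and Variance in a Random Risk Set}
\label{s:bias}

We first bound the criterion in a given risk set. For $b,b'\in\cB$
write $d_i=x_i^\tr(b-b')$ and $m_i=x_i^\tr(b+b')$, so that
$|d_i|\le m_i$, and put
\[
q(b,b')=\sum_{i\in\cR(u)}d_i^2/m_i,\qquad
\omega=\sup\{x^\tr(b-b')\colon b,b'\in\cB,\ q(b,b')\le p\}.
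\]

\begin{result}{Lemma 1}
We have $\hatt\rho(u)\le2\omega$.
\end{result}

\pf Note that $0<\omega\le1$. Let $\lambda=\omega/p$, and for $w$ in
the cube $[-\lambda,\lambda]^{\cR(u)}$ consider
\[
\Phi(w;b,b')=x^\tr(b-b')-\sum_iw_id_i+\frac1{2\lambda}\sum_iw_i^2m_i .
\]
For given $b,b'$ the point $w_i=\lambda d_i/m_i$ lies in the cube.
With $s^2=q(b,b')/p$, the argument for (\ref{eq:scale}) shows that the
value there is
\[
x^\tr(b-b')-\tfrac12\lambda q(b,b')
\le\omega\{\max(1,s)-\tfrac12s^2\}\le\omega .
\]
The function $\Phi$ is continuous, convex in $w$ and affine in
$(b,b')$, and the cube is compact. By the minimax theorem (Sion,
1958), one $w$ has $\Phi\le\omega$ for all $b,b'\in\cB$. Taking $b'=0$
and then $b=0$ gives $|\bias(w,b)|+\var(w,b)/(2\lambda)\le\omega$ on
$\cB$. Hence $\fic_p(w)\le\omega^2+2\omega^2+\omega^2$.\blackbox

The next lemma compares the actual risk set with its mean measure. It
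requires no lower bound on eigenvalues or on the number at risk. We
write $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

\begin{result}{Lemma 2}
For every $\alpha$ in the model and every $u$,
\[
\|\hatt\rho(u)\|_{2p}\le K(r+p)^{1/2}\rho(\mu_{A(u),u}).
\]
\end{result}

\pf Write $\mu=\mu_{A(u),u}$ and fix $L\ge2p$. For $g\in\cB$ let
\[
v_g(y)=y/\{2y^\tr g\,(1+2y^\tr g)\}^{1/2},
\]
read as zero when $y^\tr g=0$. A pair in $\cB$ with midpoint $g$ and
difference $\beta$ has $|v_g(y)^\tr\beta|\le1$ on $\cX$, and its
$Q_\mu$ equals $\int(v_g^\tr\beta)^2\,\d\mu$.

Consider first a fixed $g$. Define
\begin{align*}
U_g&=\Bigl\{\beta\colon\sup_{y\in\cX}|v_g(y)^\tr\beta|\le1,\
 \int(v_g^\tr\beta)^2\,\d\mu\le L\Bigr\},\\
B_g(\beta,\beta')&=\sum_iY_i(u)\,v_g(x_i)^\tr\beta\;v_g(x_i)^\tr\beta'
 -\int v_g^\tr\beta\;v_g^\tr\beta'\,\d\mu ,
\end{align*}
and let $\Xi_g<\infty$ be the supremum of $|B_g(\beta,\beta)|$ over
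$U_g$. On its linear span $U_g$ is the unit ball of a seminorm, so it
has a $1/8$-net with at most $17^r$ points. By polarisation
$|B_g|\le2\Xi_g$ on $U_g\times U_g$. If $\beta'$ is a net point within
$1/8$ of $\beta$, then
\[
|B_g(\beta,\beta)-B_g(\beta',\beta')|
=|B_g(\beta-\beta',\beta+\beta')|\le\Xi_g/2 .
\]
Thus $\Xi_g$ is at most twice the maximum over the net. At each net
point, $B_g(\beta,\beta)$ is a centred sum of independent variables in
$[0,1]$, with variance at most $L$. Bernstein's inequality at level
$L/4$ gives
\begin{equation}
\label{eq:fixedg}
\Pr\{\Xi_g>L/2\}\le2\cdot17^re^{-L/40}.
\end{equation}

Now suppose $\hatt\rho(u)>4\sqrt L\,\rho(\mu)$. By Lemma~1 there are
$b,b'\in\cB$ with
\begin{equation}
\label{eq:pair}
q(b,b')\le p\qquad\hbox{and}\qquad x^\tr(b-b')>2\sqrt L\,\rho(\mu).
\end{equation}
For any $c\in\cB$, the pair $(b+c)/2,\ (b'+c)/2$ lies in $\cB$. It has
difference $\beta=(b-b')/2$ and midpoint $g=(b+b')/4+c/2$. By
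(\ref{eq:scale}), $\int(v_g^\tr\beta)^2\,\d\mu>L$. On the other hand
$2x_i^\tr g\ge m_i/2$, so
\[
\sum_iY_i(u)\{v_g(x_i)^\tr\beta\}^2\le q(b,b')/2\le p/2 .
\]
Shrinking $\beta$ until the integral equals $L$ shows that
$\Xi_g\ge L-p/2>L/2$.

Let $\cB_j=\{b\in\cB\colon|b|\le j\}$, with the uniform distribution
on it relative to its affine hull. If (\ref{eq:pair}) holds for a pair
in $\cB_j$, then $\Xi_g>L/2$ for all $g$ in $(b+b')/4+\cB_j/2$. This
is a subset of $\cB_j$ of relative volume at least $2^{-r}$. (Passing
to a shrunken copy is a device used for portfolios by Blum and Kalai,
1999.) Average (\ref{eq:fixedg}) over $g\in\cB_j$, apply Markov's
inequality and let $j\to\infty$. The result is
\[
\Pr\{\hatt\rho(u)>4\sqrt L\,\rho(\mu)\}\le2\cdot34^re^{-L/40}
\quad\hbox{for }L\ge2p .
\]
So $\hatt\rho(u)^2/\rho(\mu)^2$ is stochastically smaller than
$K(r+p)$ plus $K$ times a unit exponential, and its $L^p$ norm is at
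most $K(r+p)$.\blackbox

These bounds are now accumulated over time, on the clock given by the
individual's own cumulative hazard. Fix $t<\infty$, and for
$k=1,2,\ldots$ let
\[
t_k=\sup\{u\le t\colon H(u)\le k\},\qquad
\sigma_k=e^{-k}\rho(\mu_{A(t_k),t_k}).
\]

\begin{result}{Proposition 1}
For every $\alpha$ in the model and every $p\ge4$,
\begin{align*}
\|\hatt S_p(t)-S(t)\|_2&\le K(r+p)^{1/2}\sup_k\sigma_k,\\
\Bigl\|\sup_{u\le t}|\hatt S_p(u)-S(u)|\Bigr\|_2
&\le K(r+p)^{1/2}\Bigl(\sum_k\sigma_k^p\Bigr)^{1/p}.
\end{align*}
\end{result}

\pf Introduce
\[
D(u)=n^{-1}+\hatt\rho(u)+\int_0^u\hatt\rho\,\d H,\qquad
\Delta(u)=\sup_{v\le u}|\hatt H(v)-H(v)| .
\]
Since $H$ is nondecreasing, $|\bar H(u)-H(u)|\le\Delta(u)$. The error
$\hatt H-H$ is the integral of $\bias(w(u),\alpha(u))$ plus a
martingale $M$. By (\ref{eq:three}), up to time $u$ the bias is at
most $D(u)$, the predictable variation of $M$ at most $D(u)^2/p$, and
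its jumps at most $D(u)/p$.

A martingale with jumps bounded by $J$ and predictable variation
bounded by $V$ ever reaches $z$ with probability at most
$\exp\{-z^2/(2zJ+2V)\}$ (van de Geer, 1995, Lemma~2.1). Apply this to
$\pm\int I\{D\le\lambda\}\,\d M$. As $D$ is predictable and
nondecreasing, for $z\ge\lambda>0$,
\begin{equation}
\label{eq:freedman}
\Pr\{|M(u)|>z\hbox{ and }D(u)\le\lambda\hbox{ for some }u\}
\le2\exp\{-pz/(4\lambda)\}.
\end{equation}
Also $D(t_k)\le n^{-1}+2\sum_{j\le k}\hatt\rho(t_j)$. Lemma~2 and
(\ref{eq:mass}) therefore give
\begin{equation}
\label{eq:Lambda}
\|D(t_k)\|_{2p}\le e^k\Lambda_k,\qquad\hbox{where }
\Lambda_k=K(r+p)^{1/2}\sum_{j\le k}e^{j-k}\sigma_j .
\end{equation}
For $s\ge1$ take $z=se^k\Lambda_k$ and $\lambda=\sqrt s\,e^k\Lambda_k$.
Then
\[
\Pr\{\Delta(t_k)>2z\}\le s^{-p}+2e^{-p\sqrt s/4}\le3(32/s)^p .
\]
Consequently, for every $\eps>0$,
\begin{equation}
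\label{eq:weak}
\Pr\{\Delta(t_k)>\eps e^k\}\le(K\Lambda_k/\eps)^p .
\end{equation}

Let $0<\eps<1$ and $u\le t$. Let $u'$ be the smaller of $u$ and the
first time $S$ equals $\eps$, and put $k=\lfloor H(u')\rfloor+1$. If
$\Delta(t_k)\le\eps e^k$, then $\Delta(u')\le e\eps/S(u')\le e$, and so
$|\hatt S_p(u')-S(u')|\le e^{1+e}\eps\le42\eps$. If $u'<u$, both
curves lie in $[0,43\eps]$ at $u$, by monotonicity. In either case
$|\hatt S_p(u)-S(u)|\le43\eps$.

The error at $t$ thus exceeds $43\eps$ with probability at most
$\sup_k(K\Lambda_k/\eps)^p$, and the maximal error does so with
probability at most $\sum_k(K\Lambda_k/\eps)^p$. Convolution with
$(e^{-j})_{j\ge0}$ has norm below 2 on $\ell^\infty$ and on $\ell^p$.
Integrating the tail bounds, with $p\ge4$, completes the
proof.\blackbox

\section{The Minimax Risk}
\label{s:minimax}

For a given design, cone and individual, define
\[
\risk_n(t)=\inf_{\hatt S}\sup_\alpha\|\hatt S(t)-S(t)\|_2,\qquad
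\risk_n^*(t)=\inf_{\hatt S}\sup_\alpha
\Bigl\|\sup_{u\le t}|\hatt S(u)-S(u)|\Bigr\|_2 .
\]
The infima run over all estimators, including those that know the
design.

\begin{result}{Theorem 1}
In the framework of Section~\ref{s:est}, for all $n$, $r$, designs,
cones, individuals and $0<t<\infty$,
\begin{align*}
R_n(t)/120&\le\risk_n(t)\le K\sqrt r\,R_n(t),\\
R_n(t)/120&\le\risk_n^*(t)\le K(r+\log\log3n)^{1/2}R_n(t).
\end{align*}
The upper bounds are attained by (\ref{eq:Shat}), with $p=4$ and
$p=4+\log\log3n$ respectively. Without censoring $R_n(t)$ does not
depend on $t$, and the second line holds for $t=\infty$ as well.
\end{result}

\pf We have $\sigma_k\le\min\{R_n(t),e^{-k}\}$ and
$R_n(t)\ge n^{-1/2}$. Hence
\begin{equation}
\label{eq:sum}
\sum_k\sigma_k^p\le R_n(t)^p\,(2+\tfrac12\log n),
\end{equation}
and the upper bounds follow from Proposition~1. The estimator does not
depend on the horizon, so monotone convergence covers $t=\infty$.

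For the lower bounds take $a\in\cA$, a pair $b,b'\in\cB$ with
$Q_{\mu_{a,t}}(b,b')\le1$, and $0<\eta<t/2$. Consider two models. Both
have $\alpha=(a+b+b')/\eta$ on $(t-2\eta,t-\eta]$. On $(t-\eta,t]$ one
has $\alpha=b/\eta$ and the other $\alpha=b'/\eta$. Elsewhere
$\alpha=0$. Their values of $S(t)$ differ by at least
\[
\theta=e^{-3}\exp(-x^\tr a)\,|x^\tr(b-b')| .
\]

We bound the Hellinger affinity $\int(\d P\,\d P')^{1/2}$ of the two
data distributions from below. It can only decrease if we reveal every
$C_i$, and also $T_i^0$ for those at risk at $t-\eta$. For exponential
variables with rates $h$ and $h'$, censored at one, the affinity is
\[
1-\tfrac12(\sqrt h-\sqrt{h'})^2\int_0^1e^{-(h+h')s/2}\,\d s
\ \ge\ 1-\frac{(h-h')^2}{2(h+h')} .
\]
An individual with covariate $y$ survives to $t-\eta$ with probability
$\exp\{-y^\tr a-m(y)\}$, and $e^{-m}\le1/(1+m)$. Using
$\prod(1-\eps_i)\ge1-\sum\eps_i$, the affinity of the whole sample is
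at least $1-\frac12Q_{\mu_{a,t-\eta}}(b,b')$. As $\eta\downarrow0$
this has a limit of at least $1/2$.

The overlap $\int\min(\d P,\d P')$ is at least half the squared
affinity, hence at least $1/8-o(1)$. The two squared errors of any
estimate add up to at least $\theta^2/2$. One of the two mean squared
errors is therefore at least $\theta^2/32-o(1)$. Take the supremum
over $a,b,b'$, and note that $e^3\sqrt{32}<120$.\blackbox

For fixed $r$ the theorem determines $\risk_n(t)$ up to constants,
uniformly in everything else. For growing $r$ both ends of the range
occur. The lower end is attained when all $x_i=x$ and there is no
censoring, by the empirical survival function. The upper end comes
from the frailty effect of Vaupel, Manton and Stallard (1979).

\begin{result}{Theorem 2}
For all $r\ge2$ and $n\ge2r$ there are an uncensored design, a cone
and an individual with $R_n(1)\le6n^{-1/2}$ and
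$\risk_n(1)\ge K^{-1}(r/n)^{1/2}$.
\end{result}

\pf Let $e_1,\ldots,e_r$ be the unit vectors, $k=r-1$ and
$\eps=(k/n)^{1/2}$. Take $x_i=e_i$ for $i\le k$ and $x_i=e_r$ for
$i>k$, and
\[
x=(1-\eps)e_r+\frac\eps k\sum_{j\le k}e_j,\qquad
\cA=\{b\ge0\colon b_j\le\tfrac32b_l\hbox{ for all }j,l\}.
\]
On this cone $b_j\le\frac32x^\tr b$. By (\ref{eq:cs}) with $L=3/2$,
\[
\rho(\mu_{a,1})^2\le12\exp(\tfrac32x^\tr a)
\Bigl(\frac{\eps^2}k+\frac1{n-k}\Bigr)
\le\frac{36}n\exp(\tfrac32x^\tr a),
\]
which gives the bound on $R_n(1)$.

Keep $\alpha_r=1$. In a first scenario, $\alpha_1,\ldots,\alpha_k$ are
constant in time, and independently equal to $1$ or $3/2$ with equal
probabilities. In a second, each of them is the hazard rate of the
survival function $\frac12(e^{-u}+e^{-3u/2})$, which lies in
$[1,3/2]$. The data have the same distribution in the two scenarios.

The average of $A_1(1),\ldots,A_k(1)$ is $5/4-\log\cosh(1/4)$ in the
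second scenario. In the first it is at least $5/4$ with probability at
least $1/2$. On that event $S(1)$ is at least $c\eps$ below its value
$S_0$ in the second scenario, for an absolute $c>0$. If an estimator
misses $S_0$ by $c\eps/2$ with probability at least $1/4$, it fails by
that much in the second scenario. Otherwise it errs by $c\eps/2$ with
probability at least $1/4$ in the first.\blackbox

\section{A Confidence Band on the Whole Time Axis}
\label{s:band}

The minimised criterion also tells us how precise the estimate is. Let
$0<\eps<1$, take $p=4\log\{4\log_2(2n)/\eps\}$, and compute
\[
\hatt D(u)=n^{-1}+\hatt\rho(u)+\int_{(0,u]}\hatt\rho\,\d\bar H .
\]
Call $u$ {\it regular} if $\hatt D(u)\le1/12$; these times form an
initial interval. At regular times the band has limits
$\hatt S_p(u)\exp\{\pm6\hatt D(u)\}$. At later times its lower limit
is zero, and its upper limit is the infimum of those at regular times
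(or one, if there are none).

\begin{result}{Theorem 3}
In the framework of Section~\ref{s:est}, for every $\alpha$ and
$t<\infty$, the following holds with probability at least $1-\eps$.
The band contains $S(u\midd x)$ for all $u\ge0$, and its width on
$[0,t]$ is at most $K(r+p)^{1/2}R_n(t)$.
\end{result}

\pf Use (\ref{eq:freedman}) with $z=\lambda=2^{-j}$ for integers
$0\le j\le\log_2n$. Outside an event of probability $\eps/2$ we get
$|M|\le2D$, and hence $\Delta\le3D$, at all times where $D\le1$.
Summation by parts gives $|\hatt D-D|\le2\hatt\rho\Delta$, so
\begin{equation}
\label{eq:DD}
|\hatt D-D|\le6\hatt\rho D\qquad\hbox{wherever }D\le1 .
\end{equation}
At regular times $\hatt\rho\le1/12$, so $D\le1$ implies
$D\le2\hatt D\le1/6$. On the regular interval $D$ starts at
$\hatt D(0)\le1/12$ and has jumps of at most $1/12$, so it cannot
cross $(1/6,1]$. Thus $\Delta\le6\hatt D$ throughout that interval.
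This proves coverage there, and later coverage follows since $S$ is
nonincreasing.

Let $W=\sup_{u\le t}S(u)D(u)$. At regular times $\hatt D\le\frac32D$
and $\hatt S_p\le e^{1/2}S$, so the width is at most $KW$. At other
times $u\le t$, (\ref{eq:DD}) and $\hatt\rho\le D$ force
$D(u)\ge1/18$, whence $S(u)\le18W$. By continuity $S(\tau)\le18W$,
where $\tau$ is the infimum of these times, and the upper limit at
such times is at most $eS(\tau)$. Finally
$W\le e\sup_ke^{-k}D(t_k)$, so (\ref{eq:Lambda}) and (\ref{eq:sum})
give $\|W\|_p\le K(r+p)^{1/2}R_n(t)$. By Markov's inequality,
$W>e\|W\|_p$ with probability at most $e^{-p}\le\eps/2$.\blackbox

{\sc Remark.} For $\eps<1/16$, no band has this property with width
$R_n(t)/21$. It would tell the two models in the proof of Theorem~1
apart with total error probability $2\eps<1/8$.\blackbox

\section{Explicit Risk Calculations}
\label{s:explicit}

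In this section the $x_i$ are drawn from one distribution $P$ and
there is no censoring. We write $\risk_n$ for $\risk_n(t)$ at any
$t>0$, and $\risk_n^*$ for $\risk_n^*(\infty)$. The sign $\asymp$
means equality up to constants. These, and $K$, may now depend on $P$,
$\cA$ and $x$ unless we say otherwise.

Consider first a finite $\cX$, the support of $P$, whose vectors have
first coordinate one. Let $x$ lie in the convex hull of $\cX$, and let
$\cA$ be polyhedral with nonempty interior. Define
\begin{equation}
\label{eq:kappa}
\kappa=\min\bigl\{x^\tr a\colon a\in\cA,\
x\notin{\rm span}\{y\in\cX\colon y^\tr a<1\}\bigr\}.
\end{equation}
The feasible set is a nonempty finite union of polyhedra, so the
minimum is attained. It is positive, since $x^\tr a=0$ would make $x$
a convex combination of points with $y^\tr a=0$.

\begin{result}{Theorem 4}
In this discrete setting, as $n\to\infty$,
\[
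\risk_n\asymp R_n\asymp n^{-\min(\kappa,1/2)} .
\]
If $\kappa\ne1/2$, then $\risk_n^*$ has the same order. If
$\kappa=1/2$ and the model is unrestricted, then
$\risk_n^*\asymp(n^{-1}\log\log n)^{1/2}$.
\end{result}

\pf If $a\in\cA$ and $x^\tr a\le s$, then $a/s'$ is infeasible in
(\ref{eq:kappa}) for every $s'>s/\kappa$. So $x$ is in the span of
those $y\in\cX$ with $y^\tr a\le s/\kappa$.

Let $\cX_0$ consist of the $y\in\cX$ for which $y^\tr b$ is bounded on
$\cB$, and suppose $x^\tr a\le k$. By convexity some $b\in\cB$ has
$y^\tr b>(k+1)/\kappa$ for all $y\in\cX\setminus\cX_0$. Apply the
previous observation to $a+b$. It shows that $x$ is a linear
combination of points $y\in\cX_0$ with $y^\tr a\le(k+1)/\kappa$. The
coefficients can be taken bounded, as $\cX$ has finitely many subsets.
By (\ref{eq:cs}),
\[
e^{-k}\rho(\mu_{a,t})\le Ke^{-k}\min\{1,n^{-1/2}e^{k/(2\kappa)}\}.
\]
The maximum over $k$ is $O(n^{-\min(\kappa,1/2)})$. For $\kappa\ne1/2$
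the sequence falls geometrically away from its maximum, so its
$\ell^4$ norm has the same order. Proposition~1 and Theorem~1 now give
all the upper bounds.

Let $a_0$ attain (\ref{eq:kappa}), and put
$J=\{y\in\cX\colon y^\tr a_0<1\}$. Choose $\beta$ orthogonal to $J$
with $x^\tr\beta>0$. Scale it so that $|y^\tr\beta|\le1$ on $\cX$ and
so that $\beta=b-b'$ for some $b,b'\in\cB$; this is possible since
$\cB$ has interior points. For $a=a_0\log n$ we have
$Q_{\mu_{a,t}}(b,b')\le\mu_{a,t}(\cX\setminus J)\le1$. Thus
$R_n\ge n^{-\kappa}x^\tr\beta$, and also $R_n\ge n^{-1/2}$.

It remains to treat $\kappa=1/2$ in the unrestricted model. Let
$m=\lfloor\frac12\log n\rfloor$ and
$\theta_j=\frac16e^{j/2}(n^{-1}\log m)^{1/2}\le1$ for $j=1,\ldots,m$.
Model $0$ has $\alpha=a_0$ throughout. Model $j$ adds $\theta_j\beta$
on $(j-1,j]$, which keeps all hazards nonnegative. Hazards change only
off $J$, where they are at least one in model $0$. The
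Kullback--Leibler divergence of model $j$ from model $0$ is therefore
at most
\[
\E_j\sum_i\int_{j-1}^jY_i(u)
\frac{(\theta_jx_i^\tr\beta)^2}{x_i^\tr a_0}\,\d u
\le ne^{-(j-1)}\theta_j^2\le\tfrac1{10}\log m .
\]
At time $j$, the curve of model $j$ differs from those of model $0$
and of all later models by
$e^{-j/2}\{1-\exp(-\theta_jx^\tr\beta)\}\ge K^{-1}(n^{-1}\log m)^{1/2}$.
Under such a divergence bound, every estimator errs by half the
separation in one of the models, with probability bounded away from
zero (Tsybakov, 2009, Theorem~2.5).\blackbox

Individuals with $x\in\cX$ have $\kappa\ge1$ and enjoy the root-$n$
rate. Others need not. Take the unrestricted model with
$\cX=\{1\}\times\{0,1\}^{r-1}$, and $x=(1,z)$ with all $z_j\in(0,1)$.
Then
\[
\kappa=\min_j\min(z_j,1-z_j).
\]
Indeed, a nonnegative affine function on the cube is
$c_0+\sum_jc_j|y_j-v_j|$, for a vertex $v$ and nonnegative
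coefficients. If all $c_0+c_j<1$, it is below one at $v$ and its
neighbours, which span the space. Otherwise its value at $z$ is at
least $\min(z_j,1-z_j)$ for some $j$. The functions $y_j$ and $1-y_j$
give equality. So for the commonly plotted curve at the mean
covariate, $\kappa$ is the frequency of the rarest category.

Extreme hazard ratios are not needed for slow rates. With one binary
covariate, $0<z\le1/2$, and the ratio of the two hazards confined to
$[1/\Gamma,\Gamma]$ for some $\Gamma>1$, formula (\ref{eq:kappa})
gives $\kappa=z+(1-z)/\Gamma$. For $z=0.1$ and $\Gamma=3$ the rate is
$n^{-0.4}$.

Continuous covariates behave differently. The halfspace depth
${\rm dep}(z)$ is the least probability of a closed halfspace
containing $z$.

\begin{result}{Theorem 5}
(a) Suppose $P$ has a density, on $\mathbb R^r$ or on a hyperplane
through $x$, that is bounded away from zero near $x$. Then
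$\risk_n\asymp\risk_n^*\asymp n^{-1/2}$, for any cone $\cA$.

(b) Let $x_i=(1,z_i)$, where $z_i$ has a density between $1/\Gamma$
and $\Gamma$ on a convex body $Z$ of unit volume, and take the
unrestricted model for $\cX=\{1\}\times Z$. For every $x=(1,z)$ with
$z$ interior to $Z$,
\[
\risk_n\asymp\risk_n^*\asymp
\min\bigl[1,\{n\,{\rm dep}(z)\}^{-1/2}\bigr],
\]
with constants depending on $r$ and $\Gamma$ only.
\end{result}

\pf Let $\Omega$ be a convex set, symmetric about $x$, on which the
density is bounded below. Let $\Omega'$ be $\Omega$ shrunk by one half
about $x$. Every $b\in\cA$ has $y^\tr b\ge0$ on $\Omega$, so by
symmetry $y^\tr b\le\frac32x^\tr b$ on $\Omega'$. In (\ref{eq:cs}),
let $\phi\,\d\mu$ be the uniform distribution on $\Omega'$, whose mean
is $x$. This gives
\[
\sigma_k\le Ke^{-k/4}(n\,\vol\,\Omega)^{-1/2}.
\]
Proposition~1 with $p=4$ yields
$\risk_n^*\le K(n\,\vol\,\Omega)^{-1/2}$. Together with Theorem~1 and
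$R_n\ge n^{-1/2}$, this proves (a).

For (b), move $z$ to the origin and take $\Omega=Z\cap(-Z)$, the unit
ball of a norm $|\cdot|_\Omega$. This is a Macbeath region; the
comparison of its volume with depth, reproved below, is classical
(B\'ar\'any and Larman, 1988). The affine functions $f$ with $f\ge0$
on $Z$ and $f(0)=1$ form a convex body $F$ of dimension $r-1$. Let
$f^*$ be its centroid. A nonnegative affine functional on such a body
is at most $r$ times its value at the centroid, so $f\le rf^*$ on $Z$
for all $f\in F$.

If $y\in Z$ has $s=|y|_\Omega>1$, then $-y/s$ is on the boundary of
$Z$. Some $f\in F$ vanishes there, and has $f(y)=1+s$. If
$|y|_\Omega\le1$, use $f=1$. In both cases $f^*(y)\ge|y|_\Omega/r$.

For $a$ representing $f^*$, the measure $\mu_{a,t}$ thus has mass at
most $n\Gamma\int\exp(-|y|_\Omega/r)\,\d y=Kn\,\vol\,\Omega$. By
(\ref{eq:mass}), $R_n\ge K^{-1}\min\{1,(n\,\vol\,\Omega)^{-1/2}\}$,
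which matches the upper bound. Lastly, every halfspace containing the
origin contains half of $\Omega$, while
$Z\cap\{f^*\le1\}\subset r\Omega$. Hence
${\rm dep}(z)\asymp\vol\,\Omega$.\blackbox

Part (a) covers the independent gamma covariates proposed as a testing
ground in Hjort (2008). Already there the usual estimator
$\hatt S_{\rm full}(t\midd x)=\prod_{[0,t]}\{1-x^\tr\d\hatt A(u)\}$,
with $\hatt A$ Aalen's least squares estimator, can fail badly.

\begin{result}{Proposition 2}
Let $r=1$, $\alpha=1$, $x>0$ and $x_i\sim{\rm Gamma}(\gamma,1)$ with
$0<\gamma<1$. For some $c>0$, with probability tending to one,
\[
\sup_t|\hatt S_{\rm full}(t\midd x)|\ge\exp\{c\,n^{1/(1+\gamma)}\}.
\]
\end{result}

\pf Put $\ell=n^{1/(1+\gamma)}$ and $u_n=\ell s_1-1$, with $s_1$ a
large constant. All sums and products run over deaths with
$T_i\le u_n$. The estimate at $u_n$ is $\prod(1-J_i)$, where
$J_i=xx_i/V(T_i)$ and $V(u)$ is the sum of the squared covariates at
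risk.

The mean of $V(u)$ is $v(u)=n\gamma(\gamma+1)(1+u)^{-\gamma-2}$, and
its variance is at most $Kv(u)^2/\ell$ for $u\le u_n$. Let
$\eps=\ell^{-1/4}$. Chebyshev's inequality on the grid
$1+u=(1+\eps)^j$, with monotonicity between grid points, gives
$V/v=1+O(\eps)$ on $[0,u_n]$ with probability tending to one. Then
$J_i=\{1+O(\eps)\}\bar J_i$, where $\bar J_i=xx_i/v(T_i)$.

The variable $\xi_i=(1+T_i)x_i$ is ${\rm Gamma}(\gamma+1,1)$ and
independent of $T_i$. The points $s=(1+T_i)/\ell$ have mean measure
$\ell\gamma s^{-1-\gamma}\,\d s$ on $[1/\ell,s_1]$, and
$\bar J_i=x\xi_is^{1+\gamma}/\{\gamma(\gamma+1)\}$. As $n$ and $s_1$
grow, the mean measure of the $\bar J_i$, divided by $\ell$, therefore
increases to a positive multiple of $y^{-1-\theta}\,\d y$, where
$\theta=\gamma/(1+\gamma)<1/2$. Now
\[
\int_0^\infty\log|1-y|\;y^{-1-\theta}\,\d y
=\frac\pi\theta\cot(\pi\theta)>0,
\]
the integral being absolutely convergent. For $s_1$ and $n$ large,
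$\sum\log|1-\bar J_i|$ thus has mean at least $2c\ell$ for some $c>0$.
By independence its variance is $O(\ell)$.

It remains to replace $\bar J_i$ by $J_i$. Terms with
$|1-\bar J_i|>\sqrt\eps$ change by at most
$K\sqrt\eps\min(1,\bar J_i)$ each, and by $o_P(\ell)$ in total. The
other terms number $O_P(\ell\sqrt\eps)$. Given $T_i\le u_n$ and the
other individuals, $V(T_i)(1-J_i)$ is a monic quadratic in $x_i$, and
$x_i$ has density at most $Kn$. So this quadratic is below $n^{-6}$ in
absolute value with probability $O(n^{-2})$. As $V(0)=O_P(n)$, all
$|1-J_i|$ exceed $n^{-8}$ with probability tending to one. These terms
therefore lower the sum by at most
$O_P(\ell\sqrt\eps\log n)=o_P(\ell)$.\blackbox

\section{Concluding Remarks}
\label{s:remarks}

We close with comments on the scope of the results and on what they
leave open.

\medskip
(1) The lower bounds apply to all estimators, and so to every scheme
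for covariate selection or model averaging. The upper bound is more
than a worst-case statement, since Proposition~1 involves only the
risk sets met along the true path $A$.

\medskip
(2) The short bursts of hazard in the proof of Theorem~1 serve only to
let censoring act first. Without censoring they can be stretched in
time. The lower bounds for $\risk_n^*(\infty)$ therefore persist if
the regressor functions are required to be bounded.

\medskip
(3) If the censoring times have a common distribution and are
independent of the covariates, $R_n(t)$ is computed as in
Section~\ref{s:explicit} with $n\Pr\{C_i\ge t\}$ in place of $n$.

\medskip
(4) For growing $r$, Theorem~1 leaves a range of width $\sqrt r$.
Theorem~2 shows that the range cannot be narrowed in terms of $R_n$
and $r$ alone. A formula accurate to absolute constants for every
design remains to be found, and it must take account of frailty.

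\medskip
(5) Constants have not been optimised, the band is conservative, and
no claim of asymptotic efficiency is made for (\ref{eq:Shat}).
Time-dependent covariates are not covered, as the proofs use that the
information in the risk set can only decrease.

\section*{References}

\begin{enumerate}

\item Aalen, O.O. (1980). A model for nonparametric regression
analysis of counting processes. {\it Lecture Notes in Statistics},
{\bf 2}, 1--25. Springer, New York.

\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993).
{\it Statistical Models Based on Counting Processes.} Springer, New
York.

\item Anevski, D. and Merai, E.M. (2026). Order restricted estimation
of the parameter functions in an additive hazard model.
arXiv:2606.23882.

\item Armstrong, T.B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware
inference in regularized regression models. arXiv:2012.14823.

\item B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic
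cap coverings, random polytopes. {\it Mathematika}, {\bf 35},
274--291.

\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A
Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier
estimator. {\it Annales de l'Institut Henri Poincar\'e B}, {\bf 35},
735--763.

\item Blum, A. and Kalai, A. (1999). Universal portfolios with and
without transaction costs. {\it Machine Learning}, {\bf 35}, 193--205.

\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of
convergence, II. {\it Annals of Statistics}, {\bf 19}, 633--667.

\item Ga\"\i ffas, S. and Guilloux, A. (2012). High-dimensional
additive hazards models and the Lasso. {\it Electronic Journal of
Statistics}, {\bf 6}, 522--546.

\item Gill, R.D. (1983). Large sample behaviour of the product-limit
estimator on the whole line. {\it Annals of Statistics}, {\bf 11},
49--58.

\item Hjort, N.L. (2008). Focused information criteria for the linear
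hazard regression model. In {\it Statistical Models and Methods for
Biomedical and Technical Systems}. Birkh\"auser, Boston. Also
arXiv:2605.04086.

\item Huffer, F.W. and McKeague, I.W. (1991). Weighted least squares
estimation for Aalen's additive risk model. {\it Journal of the
American Statistical Association}, {\bf 86}, 114--129.

\item Juditsky, A.B. and Nemirovski, A.S. (2009). Nonparametric
estimation by convex programming. {\it Annals of Statistics},
{\bf 37}, 2278--2300.

\item Lin, W. and Lv, J. (2013). High-dimensional sparse additive
hazards regression. {\it Journal of the American Statistical
Association}, {\bf 108}, 247--264.

\item Sion, M. (1958). On general minimax theorems. {\it Pacific
Journal of Mathematics}, {\bf 8}, 171--176.

\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric
Estimation.} Springer, New York.

\item van de Geer, S. (1995). Exponential inequalities for
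martingales, with application to maximum likelihood estimation for
counting processes. {\it Annals of Statistics}, {\bf 23}, 1779--1801.

\item Vaupel, J.W., Manton, K.G. and Stallard, E. (1979). The impact
of heterogeneity in individual frailty on the dynamics of mortality.
{\it Demography}, {\bf 16}, 439--454.

\end{enumerate}

\end{document}
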